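# Does Recombination Beat Aggregation? A Superlinear Sample Saving in a Planted Deep Convolutional Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Model Recombination (FedMR) trains $K$ models and shuffles their layers after each round, where Federated Averaging (FedAvg) would average them. We prove that this change can reduce the amount of data needed by a factor that is superlinear in $K$. The main setting is a linear convolutional network of fixed depth $L\ge2$ with separable $d\times d$ filters, trained with the linear loss on a planted Gaussian classification task. For odd $K\le d$, independent initial models and small steps, FedMR approaches the Bayes accuracy from $\tilde O(d^{2L-1}/K^{L-1})$ samples in $\tilde O(d^{2L})$ rounds. This holds for every partition of the data into clients of equal size. With the same total step length, FedAvg stays at chance level unless it has $\tilde\Omega(d^{2L-1})$ samples. We prove this lower bound both in the noise-free small-step limit and for the discrete algorithm with unit Gaussian gradient noise, boundedly many local steps and label-based partitions. At $K=d$, FedMR needs $\tilde O(d^L)$ samples, which is optimal among polynomial-time algorithms, up to $d^{o(1)}$, under the tensor PCA hardness conjecture. For a class of nonlinear gated networks, we prove the upper bound $\tilde O(d^{2L}/K^{L-1})$.

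**Keywords:** Federated Learning, Model Recombination, Sample Complexity, Non-convex Optimization

## 1 Introduction

Most Federated Learning (FL) methods follow FedAvg [2], in which the server averages the models that it receives. Hu et al. [1] proposed FedMR as an alternative. Its server keeps $K$ models, permutes the $K$ copies of each layer at random after every round, and averages only at deployment. In their experiments, this improves test accuracy on the same training data, even when clients are identically distributed.

The existing analysis does not account for this improvement. The convergence analysis in [1] concerns strongly convex losses and reports a rate of the same order as that of FedAvg. The proposed explanation, a preference for flat minima, is heuristic. Moreover, the usual benefit of $K$ parallel workers is at most a $K$-fold saving in time. The central question is therefore *whether recombination can learn, in polynomially many rounds, from a dataset on which aggregation learns nothing, and how the advantage grows with the number of models and layers.*

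We answer this question in a planted model. A population of $K$ models with $L$ layers contains $K^L$ possible networks, and each layer is trained with $K^{L-1}$ combinations of partners. The true signal pushes the layer in the same direction in all these combinations. Accidental correlations in the training set push it in nearly independent directions. Recombination therefore has the effect of a dataset that is $K^{L-1}$ times larger. The main contributions are as follows.

- For a deep linear convolutional network with the linear loss, we prove that FedMR with independent initial models and small steps learns from $\tilde O(d^{2L-1}/K^{L-1})$ samples, for odd $K\le d$ (Theorem 1). The result covers the discrete algorithm, with local steps, partial participation, data reuse and arbitrary equal-size partitions.
- We prove that FedAvg with the same total step length needs $\tilde\Omega(d^{2L-1})$ samples (Theorem 2). This holds in the noise-free small-step limit. It also holds for the discrete algorithm with unit Gaussian gradient noise, boundedly many local steps and label-based partitions.
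- For nonlinear gated networks with a bounded, smooth, even and centered activation whose second Hermite coefficient is nonzero, we prove an upper bound with the same factor $K^{L-1}$ and one more factor of $d$ (Theorem 3).

## 2 Related Work

Earlier work falls into three groups.

*Recombination methods.* Besides FedMR, WASH [3] shuffles individual weights among models, and permutation routing [4] rewires computations across model copies. The evidence for their better generalization is experimental. The idea that a recombining population processes far more combinations than it stores is Holland's implicit parallelism [5]. Scoring a component by its average performance with other components underlies the mixability theory of sex [6] and independent projections of diffusions [7]. Our mean drift has this form.

*Methods for tensor PCA.* Our convolutional model is a spiked tensor model [8] of order $2L$. In our normalization, spectral methods need about $d^L$ samples [8, 9], and this is conjectured to be optimal in polynomial time [10]. The guarantee for plain gradient flow requires about $d^{2L-1}$ samples [11]. The gap can be closed by explicit smoothing [12, 14], averaging over resampled replicas [13], overparameterization [15], or time averages of Markov chains [16, 17]. The closest idea is that of Biroli et al. [13], who observed that averaging over distant points cancels the roughness of a fixed landscape. The threshold $d^L$ is thus not new. What we add is that FedMR performs such averaging without modification, and that $K$ stored models yield the factor $K^{L-1}$.

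*Lower bounds for local dynamics.* Ben Arous et al. [11] prove failure of Langevin dynamics from Gibbs initializations and conjecture failure from a uniform one. Their use of rotational invariance and of the signal-free dynamics also guides our upper bound. Query complexity and comparison with a signal-free path are studied in [18]. Our lower bound also uses a change of measure, together with an estimate of the dimension of the training path that allows us to treat noise-free gradient flow.

To our knowledge, no earlier work proves a saving in samples from recombination that is superlinear in the number of models.

## 3 Motivation

### 3.1 Intuition

Suppose that training maximizes
$$\langle U+G/\sqrt n,\ w_1w_1^\top\otimes\cdots\otimes w_Lw_L^\top\rangle$$
over unit vectors $w_l\in\mathbb R^d$. Here $U=\bigotimes_l u_lu_l^\top$ is the signal and $G$ is a fixed standard Gaussian tensor.

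**Aggregation.** At a random starting point, layer $l$ is driven by a $d\times d$ matrix. Its signal part has size $\prod_{j\ne l}\langle u_j,w_j\rangle^2\approx d^{-(L-1)}$, and its noise part has operator norm about $\sqrt{d/n}$. The signal dominates only if $n\gtrsim d^{2L-1}$. Averaging over more clients does not help, because this noise belongs to the pooled dataset.

**Recombination.** Over many rounds, each partner $w_jw_j^\top$ is replaced by the average $S_j$ over its $K$ copies. The signal is unchanged, since $u_j^\top S_ju_j\approx1/d$. However, $\|S_j\|_F\approx K^{-1/2}$, so each of the other $L-1$ layers reduces the noise by $\sqrt K$. The signal now dominates if $n\gtrsim d^{2L-1}/K^{L-1}$.

This calculation treats the models as independent of $G$, which fails as soon as data are reused. The copies could align with an accidental direction and lose their diversity. The main work in the upper bound is to show that they find the signal first.

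## 4 FedMR in Two Planted Models

### 4.1 Overview of the Models

The depth $L\ge2$ is fixed, $d\to\infty$, $K\le d$ and $\lambda=\log d$. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\lambda$ that depend on $L$.

A model is a tuple $w=(w_1,\dots,w_L)$ of unit vectors in $\mathbb R^d$, and $u$ is an unknown teacher of the same form. There are $n\le d^{3L}$ independent samples $(x_i,y_i)$ with $y_i=\pm1$. The loss is $1-yf(x;w)$, so training maximizes
$$F(w)=\frac1n\sum_{i=1}^n y_if(x_i;w).$$

**Model C (convolutional).** The input is a $d^L\times d^L$ image. Layer $l$ applies the filter $w_lw_l^\top$ with stride $d$. Writing pixel coordinates in base $d$ gives
$$f(x;w)=\langle x,\mathcal W(w)\rangle,\qquad \mathcal W(w)=w_1w_1^\top\otimes\cdots\otimes w_Lw_L^\top .$$
Labels are uniform, and $y_ix_i=U+Z_i$, where $U=\mathcal W(u)$ and the $Z_i$ are standard Gaussian and independent of the labels. Put $G=n^{-1/2}\sum_iZ_i$. The test accuracy of $w$ is $\Phi(\prod_l\langle u_l,w_l\rangle^2)$, where $\Phi$ is the normal distribution function. The Bayes accuracy is $\Phi(1)$.

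**Model G (gated).** The input consists of $L$ independent standard Gaussian vectors $x^{(l)}\in\mathbb R^d$, and
$$f(x;w)=\prod_{l=1}^L\phi(\langle w_l,x^{(l)}\rangle),\qquad \mathbb E[y\mid x]=f(x;u).$$
The activation $\phi$ is fixed, even and $C^2$, with $|\phi|\le1$ and bounded $\phi',\phi''$. For $g\sim N(0,1)$, it satisfies $\mathbb E\phi(g)=0$ and $\mathbb E[\phi(g)g^2]\ne0$. An example is $\phi(z)=(\cos z-e^{-1/2})/2$. Since $|f|\le1$, the loss here equals the hinge loss.

### 4.2 Implementation of FedMR and FedAvg

The data are divided equally among at least $K$ clients. Let $P_w=I-ww^\top$. A local step draws a uniform minibatch from the client's data and updates all layers by
$$w_l\leftarrow\operatorname{normalize}\big(w_l+\eta P_{w_l}(\nabla_lF_{\rm batch}(w)+\sigma\xi_l)\big).$$
Here $\xi_l$ is a fresh standard Gaussian vector. The batch size is arbitrary, and the added noise is optional: $\sigma\ge0$.

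**FedMR** starts from $KL$ independent uniform unit vectors $w_{lk}$. Each of its $R$ rounds has three steps.

1. **Recombination.** For each layer independently, permute its $K$ copies uniformly among the $K$ models.
2. **Dispatching.** Send the models to $K$ distinct uniformly chosen clients.
3. **Local training.** Each client performs $E$ local steps and returns its model.

The deployed model has layers $\bar w_l=\operatorname{normalize}(\sum_kw_{lk})$. This is Algorithm 1 of [1] with unit-norm layers.

**FedAvg** starts from one uniform model. In each round, it sends this model to $K$ distinct uniformly chosen clients, averages their results and normalizes each layer.

For both algorithms, put $h=\eta E$. We call $T=hR$ the *total step length*, and set $t_*=\lambda^{2L}d^{L-1}$.

### 4.3 Sample Complexity Analysis

We let each copy keep its label $(l,k)$ as it moves between models. The following lemma identifies its mean motion.

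**Lemma 1.** *Let $\Gamma=\sqrt d$ in Model C and $\Gamma=d$ in Model G. With probability $1-o(1)$ over the data, the following holds for every partition and every current state. A round of FedMR changes $w_{lk}$ by $hb_{lk}+\mu_{lk}+\mu'_{lk}$, where*
$$b_{lk}=P_{w_{lk}}\frac1{K^{L-1}}\sum_{(k_j)_{j\ne l}}\nabla_lF(w_{1k_1},\dots,w_{lk},\dots,w_{Lk_L})$$
*and, conditionally on the data and the past,*
$$\mathbb E\mu_{lk}=0,\qquad \mathbb E|\mu_{lk}|^2\le C(1+\sigma^2)h^2d,\qquad (\mathbb E|\mu'_{lk}|^2)^{1/2}\le C(1+\sigma^2)h^2\Gamma\sqrt d .$$
*A round of FedAvg changes $w_l$ by $hP_{w_l}\nabla_lF(w)+\mu_l+\mu'_l$. The same bounds hold, with the bound on $\mathbb E|\mu_l|^2$ divided by $K$.*

**Theorem 1 (Sample complexity of FedMR).** *Consider Model C with odd $K\le d$, any $E\ge1$, any $\sigma\ge0$, and any equal-size partition, which may depend on the data. Suppose that*
$$T\ge t_*,\qquad R\ge\lambda^{30L}(1+\sigma^2)d^2T^2, \tag{1}$$
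*and that*
$$n\ge\lambda^{30L}\,\frac{d^{2L-1}}{K^{L-1}}.$$
*Then $\min_l|\langle\bar w_l,u_l\rangle|\to1$ in probability. In particular, the test accuracy tends to the Bayes accuracy.*

Oddness of $K$ only prevents a tie between $u_l$ and $-u_l$ in the final average.

**Theorem 2 (Failure of FedAvg).** *Consider Model C with $T=Ad^{L-1}$ and $A\ge1$. In each case below, with probability $1-o(1)$,*
$$\max_l|\langle w_l,u_l\rangle|\le3\lambda/\sqrt d$$
*throughout training, so the test accuracy remains $1/2+o(1)$.*

*(a) The model $w$ is the global model of FedAvg with $\sigma>0$. The partition depends on the data only through the labels, $(1+\sigma^2)KdT^2\le R\le d^{O(1)}$, and*
$$n\le\frac{d^{2L-1}}{\lambda^7A^2E(1+\sigma^{-2})}.$$

*(b) The model $w$ follows the noise-free flow $\dot w_l=P_{w_l}\nabla_lF(w)$ on $[0,T]$ from a uniform starting point, and*
$$n\le\frac{d^{2L-1}}{\lambda^{4L}A^{22}}.$$

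By Lemma 1, the flow in (b) is the limit of FedAvg as $R\to\infty$ with $T$ fixed. This is true for every equal-size partition and all fixed $K$, $E$ and $\sigma\ge0$.

**Theorem 3 (Nonlinear networks).** *Theorem 1 holds for Model G if its sample condition is replaced by*
$$n\ge\lambda^{30L}d^{2L}/K^{L-1}.$$

Appendix A proves Lemma 1 and Theorems 1 and 3. Appendix B proves Theorem 2.

## 5 Comparison and Discussions

### 5.1 Performance Comparison

Take Model C with a label-based partition, $E=O(1)$, $\sigma=1$, $T=t_*$ and $R=\lceil2\lambda^{34L}d^{2L}\rceil$. Both Theorem 1 and Theorem 2(a) apply. The two algorithms then have the same learning rate, local computation and communication.

| Server operation | Samples |
|---|---|
| Aggregation, any $K\le d$ | $\tilde\Theta(d^{2L-1})$ |
| Recombination, odd $K\le d$ | $\tilde O(d^{2L-1}/K^{L-1})$ |
| Recombination, odd $K\in\{d-1,d\}$ | $\tilde O(d^L)$ |

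The upper bound in the first row follows from the proof of Theorem 1 for a population of one model, using the FedAvg part of Lemma 1. By Theorem 2(b), the same table holds with $\sigma=0$ in the small-step limit.

### 5.2 Discussions

**Optimality.** The tensor PCA conjecture states that no polynomial-time algorithm recovers a uniform unit vector $u_0$ from $u_0^{\otimes2L}+G/\sqrt n$ when $n\le d^{L-c}$, for a fixed $c>0$; see [10]. Rotating each pair of modes by an independent known rotation turns this tensor into $n^{-1}\sum_iy_ix_i$ for Model C. This mean is a sufficient statistic, from which the samples can be generated efficiently. Under the conjecture, the exponent in the last row is therefore optimal.

**Limitations.**

- The results are asymptotic statements about planted models with the linear loss, and their logarithmic factors are large. They use the fact that the signal is quadratic in each layer near initialization.
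- They require independent initial models, so they do not cover the aggregation-based pre-training stage of [1].
- The saving is in samples. The number of rounds is large.
- Theorem 2 weakens as $A$ grows. It does not exclude success with a polynomially larger total step length.
- We do not prove a matching lower bound for FedMR at intermediate $K$, or a FedAvg lower bound for Model G.

## 6 Conclusion

In a planted deep convolutional model, replacing aggregation by recombination reduces the sample requirement by at least $K^{L-1}$, up to logarithms, at equal total step length. The cause is that each layer is trained with many combinations of partners, which share the signal but not the accidental correlations of the data. This explanation does not use flatness or client heterogeneity, and the advantage it gives grows with depth.

## References

[1] M. Hu, Z. Yue, X. Xie, C. Chen, Y. Huang, X. Wei, X. Lian, Y. Liu, M. Chen. Is aggregation the only choice? Federated learning via layer-wise model recombination. KDD, 2024. arXiv:2305.10730.

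[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[3] L. Fournier, A. Nabli, M. Aminbeidokhti, M. Pedersoli, E. Belilovsky, E. Oyallon. WASH: Train your ensemble with communication-efficient weight shuffling, then average. arXiv:2405.17517.

[4] S. Kashiwamura, T. Leleu. Improving generalization by permutation routing across model copies. arXiv:2605.09256.

[5] J. Holland. *Adaptation in Natural and Artificial Systems.* 1975.

[6] A. Livnat, C. Papadimitriou, J. Dushoff, M. Feldman. A mixability theory for the role of sex in evolution. PNAS, 2008.

[7] D. Lacker. Independent projections of diffusions: Gradient flows for variational inference and optimal mean field approximations. arXiv:2309.13332.

[8] E. Richard, A. Montanari. A statistical model for tensor PCA. NeurIPS, 2014.

[9] S. Hopkins, T. Schramm, J. Shi, D. Steurer. Fast spectral algorithms from sum-of-squares proofs. STOC, 2016.

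[10] D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing. arXiv:1907.11636.

[11] G. Ben Arous, R. Gheissari, A. Jagannath. Algorithmic thresholds for tensor PCA. Annals of Probability, 2020.

[12] A. Anandkumar, Y. Deng, R. Ge, H. Mobahi. Homotopy analysis for tensor PCA. COLT, 2017.

[13] G. Biroli, C. Cammarota, F. Ricci-Tersenghi. How to iron out rough landscapes and get optimal performances. arXiv:1905.12294.

[14] A. Damian, E. Nichani, R. Ge, J. Lee. Smoothing the landscape boosts the signal for SGD. NeurIPS, 2023.

[15] S. Ding, Y. Gu, Y. Liu, C. Fang. Near-optimal tensor PCA via normalized stochastic gradient ascent with overparameterization. Preprint, 2025.

[16] S. Wei, A. Damian, J. Lee. Improved high-dimensional estimation with Langevin dynamics and stochastic weight averaging. arXiv:2603.06028.

[17] A. Das, T. Schramm. Averaged annealed Markov chains achieve the algorithmic threshold for tensor PCA, Parts I and II. arXiv:2610.16705, arXiv:2610.38206.

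[18] Optimal observation time and query complexity for spherical tensor PCA. arXiv:2612.43030.

[19] E. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. IEEE Transactions on Information Theory, 2011.

[20] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* 2013.

[21] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, 1986.

## Appendix A. Proof of the FedMR Guarantees

### A.1 Notations

Constants $c,C$ depend only on $L$ and $\phi$, and $d$ is large. Put
$$\varepsilon=\lambda^{-14L},\qquad \nu=\sqrt{d/n}\;K^{-(L-1)/2}.$$
For a family $z_l=(z_{l1},\dots,z_{lK})$ of scalars or vectors, write $\|z_l\|^2=K^{-1}\sum_k|z_{lk}|^2$.

**The signal.** In both models, $\mathbb EF(w)=\prod_l\rho(\langle u_l,w_l\rangle)$. In Model C, $\rho(a)=a^2$. In Model G, $\rho(a)=\sum_{j=2,4,\dots}c_j^2a^j$, where the $c_j$ are the normalized Hermite coefficients of $\phi$. Here $c_2\ne0$ and $\sum_j j^2c_j^2<\infty$.

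In both cases, $\rho(a)/a^2$ and $\rho'(a)/a$ lie in $[c,C]$. Let $g(a)=\rho'(a)(1-a^2)$ on $[-1,1]$, and let $g=0$ elsewhere. Then $g$ is Lipschitz and
$$|g(a)-\gamma a|\le C|a|^3,\qquad\gamma=\rho''(0)>0. \tag{2}$$
Put $a_{lk}=\langle u_l,w_{lk}\rangle$, $m_l=K^{-1}\sum_k\rho(a_{lk})$ and $s_l=\prod_{j\ne l}m_j$. Then
$$b_{lk}=s_l\rho'(a_{lk})(u_l-a_{lk}w_{lk})+e_{lk},$$
where $e_{lk}$ is the contribution of $F-\mathbb EF$.

**Populations.** Let $W_l$ be the $d\times K$ matrix with columns $w_{lk}$, and let $S_l(w)=W_lW_l^\top/K$. Call a population $v$ *spread* if $\|V_l\|_{\rm op}\le10$ for all $l$. In that case $\|S_l(v)\|_F\le10/\sqrt K$.

Suppose that $v$ is spread and $w$ is any population. Put $\Delta=\max_l\|w_l-v_l\|$ and $r=1+\sqrt d\,\Delta$. Expanding $W_l=V_l+(W_l-V_l)$ gives $\|S_l(w)-S_l(v)\|_F\le20\Delta/\sqrt K+\Delta^2$. The last term can be dropped if $w$ is also spread. Since $K\le d$,
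$$\|S_l(w)-S_l(v)\|_F\le\frac{Cr^2}{\sqrt{Kd}},\qquad\|S_l(w)\|_F\le\frac{Cr^2}{\sqrt K},\qquad\|W_l\|_{\rm op}\le10r. \tag{3}$$

**A uniform Gaussian bound.** With probability at least $1-e^{-d}$,
$$|\langle G,M_1\otimes\cdots\otimes M_L\rangle|\le C\sqrt{Kd}\prod_l\|M_l\|_F\quad\text{whenever all }\operatorname{rank}M_l\le2K. \tag{4}$$
Indeed, the unit-norm matrices of rank at most $2K$ have a $1/(4L)$-net of size $e^{CKd}$ [19, Lemma 3.1]. A union bound controls the product of these nets. Each approximation error is a sum of two matrices of rank at most $2K$ and norm at most $1/(4L)$. Hence the supremum is at most twice the maximum over the nets.

### A.2 Proof of Lemma 1

With probability $1-o(1)$, every sample gradient is bounded by $C\sqrt d$ and is $C\Gamma$-Lipschitz on the product of unit balls. For Model C, apply (4) with $K=1$ to every $Z_i$. For Model G, use $\max_{i,l}|x_i^{(l)}|\le2\sqrt d$.

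If $p\perp w$ and $|w|=1$, then $|\operatorname{normalize}(w+p)-w-p|\le|p|^2$. The displacement at any point of a round therefore has $L^4$ norm at most $C(1+\sigma)h\sqrt d$.

Evaluate all gradients and projections at the start of the round, and omit the normalizations. This changes the update by at most $C(1+\sigma^2)h^2\Gamma\sqrt d$ in $L^2$. The resulting first-order update has second moment at most $C(1+\sigma^2)h^2d$. Its mean is $hb_{lk}$, because the partners and the client of a given copy are independent and uniform.

For FedAvg, averaging over $K$ clients sampled without replacement divides the variance bound by $K$. The first-order update is tangent to the sphere, so the server's normalization only adds a remainder of the same order as before. ∎

### A.3 Key Lemmas

View the population as a piecewise constant function of time, with rounds of length $h$. Define $\zeta$ by
$$w_{lk}(t)=w_{lk}(0)+\int_0^tb_{lk}\,dt'+\zeta_{lk}(t).$$
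The first key lemma is deterministic. It allows the noise to move the copies, provided that this motion is close to a reference motion orthogonal to the teacher.

**Lemma 2 (Growth).** *Let $T\ge t_*$, and suppose that the following hold.*

1. *All $|a_{lk}(0)|\le\lambda/\sqrt d$. In each layer, all but a fraction $\lambda^{-1/2}$ of the copies have $|a_{lk}(0)|\ge1/(\lambda\sqrt d)$.*
2. *For all $l$, $\big\|\sup_{t\le T}|\zeta_l(t)|\big\|\le\varepsilon/\sqrt d$.*
3. *There is a $C^1$ path $v$ on $[0,t_*]$ with $\|w_l(0)-v_l(0)\|\le2\lambda/\sqrt d$ and $\dot v_{lk}\perp u_l$, such that*
$$\|e_l-\dot v_l\|\le\varepsilon\delta^{2L-1},\qquad\text{where }\delta=d^{-1/2}+\max_j\|w_j-v_j\|.$$
4. *All $|e_{lk}|\le\varepsilon$ on $[0,T]$.*

*Then $\min_l\|a_l(T)\|\ge1-o(1)$.*

*Proof.* Put $\tilde w=w-\zeta$ and $\tilde a_{lk}=\langle u_l,\tilde w_{lk}\rangle$. Since $K\le d$, condition 2 gives $|\zeta_{lk}|\le\varepsilon$. On $[0,t_*]$,
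$$\dot{\tilde a}_{lk}=s_lg(\tilde a_{lk})+\beta_{lk},\qquad|\beta_{lk}|\le|e_{lk}-\dot v_{lk}|+Cs_l|\zeta_{lk}|.$$
Define
$$\alpha_l(t)=d^{-1/2}\exp\Big(\gamma\int_0^ts_l\Big),\qquad B_{lk}(t)=\int_0^t\frac{|\beta_{lk}|}{\alpha_l}.$$
Let $t_1$ be the first time at which $\max_l\alpha_l=1$, capped at $t_*$. We claim that on $[0,t_1]$,
$$\|B_l\|\le\lambda^{-2},\qquad\|\tilde w_l-v_l\|\le\lambda^2\alpha_l\qquad\text{for all }l. \tag{5}$$
These quantities are continuous, and the inequalities are strict at time $0$. It suffices to assume (5) up to some time and derive strict inequalities there.

*Upper bound on the overlaps.* Let $\psi(a)=a/\sqrt{1+C_0a^2}$ with $C_0$ large. By (2), $\operatorname{sign}(a)\psi'(a)g(a)\le\gamma|\psi(a)|$. Also $0<\psi'\le1$. Hence $|\psi(\tilde a_{lk})|/\alpha_l\le\lambda+B_{lk}$. Since $|\tilde a_{lk}|\le2$, it follows that $\|a_l\|\le C\lambda\alpha_l$.

*Lower bound on the overlaps.* Take a copy with $|a_{lk}(0)|\ge1/(\lambda\sqrt d)$ and $B_{lk}\le1/(4\lambda)$. By condition 1 and Chebyshev's inequality, these copies form a fraction $1-o(1)$ of the layer.

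The ratio $z=\operatorname{sign}(a_{lk}(0))\,\tilde a_{lk}/\alpha_l$ starts at or above $1/\lambda$. Whenever $0\le z\le1/\lambda$, (2) gives
$$\dot z\ge-C\lambda^{-3}\alpha_l\dot\alpha_l-|\beta_{lk}|/\alpha_l .$$
Since $\alpha_l\le1$, we get $z\ge1/\lambda-C\lambda^{-3}-B_{lk}\ge1/(2\lambda)$. Together, the two bounds give
$$c\lambda^{-2}\alpha_l^2\le m_l\le C\lambda^2\alpha_l^2. \tag{6}$$

*Comparison of layers.* We have $(\alpha_l^2)^{\displaystyle\cdot}=2\gamma(\prod_jm_j)\,\alpha_l^2/m_l$, and all $\alpha_l$ start at the same value. By (6), $\alpha_j\le C\lambda^2\alpha_l$ for all $j,l$. Therefore
$$\delta\le C\lambda^4\alpha_l,\qquad\dot\alpha_l=\gamma s_l\alpha_l\ge c\lambda^{-6(L-1)}\alpha_l^{2L-1}.$$
Conditions 2 and 3 now give $\|e_l-\dot v_l\|+\|\beta_l\|\le C\lambda^{-10}\dot\alpha_l$. Integrating yields $\|B_l\|\le C\lambda^{-9}$ and
$$\|\tilde w_l-v_l\|\le\frac{2\lambda}{\sqrt d}+\int_0^t\big(Cs_l\|a_l\|+\|e_l-\dot v_l\|\big)\le C\lambda\alpha_l .$$
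This proves (5).

*Escape time.* By (6), $\alpha=\min_l\alpha_l$ satisfies $\dot\alpha\ge c\lambda^{-2(L-1)}\alpha^{2L-1}$ almost everywhere. Thus $t_1\le C\lambda^{2L-2}d^{L-1}\le t_*/2$. At time $t_1$, every $\alpha_l$ is at least $c\lambda^{-2}$. A fraction $1-o(1)$ of each layer therefore has $|\tilde a_{lk}(t_1)|\ge\lambda^{-4}$. Call these copies good.

*Convergence.* While all good copies have $|\tilde a_{lk}|\ge\lambda^{-4}/2$, we have $s_l\ge c\lambda^{-8(L-1)}$. By condition 4, a good copy with $|\tilde a_{lk}|\le1-1/\lambda$ then satisfies
$$\frac d{dt}|\tilde a_{lk}|\ge c\lambda^{-8L+4}-\varepsilon\ge\lambda^{-8L}.$$
So no good copy falls below $\lambda^{-4}$. Each reaches $1-1/\lambda$ within a further time $\lambda^{8L}\le t_*/2$, and stays at or above that level. ∎

The second key lemma controls the dependence between the population and the data in Model C. Define the symmetric matrix $N_l(w)$ by
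$$\langle N_l(w),M\rangle=n^{-1/2}\langle G,\ S_1(w)\otimes\cdots\otimes(M+M^\top)\otimes\cdots\otimes S_L(w)\rangle,$$
with $M+M^\top$ in position $l$. Then $e_{lk}=P_{w_{lk}}N_l(w)w_{lk}$.

Let $\|N\|_{(K)}$ be the Euclidean norm of the $K$ largest singular values of $N$. Equivalently, it is the supremum of $\langle N,M\rangle$ over $\|M\|_F\le1$ and $\operatorname{rank}M\le K$. For a $d\times K$ matrix $V$,
$$\|N\|_{\rm op}\le\|N\|_{(K)},\qquad\|NV\|_F\le\|N\|_{(K)}\|V\|_{\rm op},\qquad\|N\|_F\le\sqrt{d/K}\,\|N\|_{(K)}. \tag{7}$$

For a spread population, (4) gives $\|N_l\|_{(K)}\le C\nu\sqrt K$. As a bound on the operator norm, this loses a factor $\sqrt K$. We remove the loss along the following reference path.

Let $v_{lk}(0)=\operatorname{normalize}(P_{u_l}w_{lk}(0))$ and $N_l^\perp=P_{u_l}N_lP_{u_l}$, and solve
$$\dot v_{lk}=P_{v_{lk}}N_l^\perp(v)\,v_{lk}. \tag{8}$$
This path depends only on $v(0)$ and on $G^\perp$, the projection of $G$ orthogonally to the teacher in all $2L$ modes.

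**Lemma 3 (Persistence of diversity).** *Suppose that $\nu t_*\le1/\lambda$. With probability $1-o(1)$, for all $t\le t_*$, the population $v(t)$ is spread and*
$$\|N_l(v)\|_{\rm op}\le\lambda\nu,\qquad|u_l^\top N_l(v)v_{lk}|\le\lambda\nu/\sqrt d\qquad\text{for all }l,k.$$

*Proof.* Represent $v_{lk}(0)$ as $g_{lk}/|g_{lk}|$, with $g_{lk}$ standard Gaussian in $u_l^\perp$. Then $\omega=(G^\perp,(g_{lk}))$ is a standard Gaussian vector.

Let $\Omega$ be the event that $G^\perp$ satisfies (4), all $|g_{lk}|\ge\sqrt d/2$, and every matrix $(g_{l1},\dots,g_{lK})$ has operator norm at most $3\sqrt d$. It has probability $1-o(1)$. Let $\Omega_t\subseteq\Omega$ be the event that, in addition, all $\|N_l^\perp(v)\|_{\rm op}\le\sqrt\lambda\,\nu$ on $[0,t)$.

On $\Omega_t$, we have $\|V_l(0)\|_{\rm op}\le6$ and $\|\dot V_l\|_{\rm op}\le2\sqrt\lambda\,\nu\|V_l\|_{\rm op}$. Hence $v$ is spread on $[0,t]$.

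*Step 1: Lipschitz dependence.* Take $\omega,\omega'\in\Omega_t$. Let $N,N'$ be their matrices $N_l^\perp$, and let $\Delta=\max_l\|v_l-v'_l\|$. Change the factors $S_j$ one at a time using (4), and then change $G^\perp$ using Cauchy–Schwarz. This gives
$$\|N-N'\|_{(K)}\le C\nu\sqrt K\,\Delta+C\nu|\omega-\omega'|/\sqrt d .$$
By (7) and (8),
$$\dot\Delta\le C\sqrt\lambda\,\nu\Delta+\frac{C\nu|\omega-\omega'|}{\sqrt{Kd}},\qquad\Delta(0)\le\frac{C|\omega-\omega'|}{\sqrt{Kd}}.$$
Gronwall's inequality gives $\Delta(t)\le C|\omega-\omega'|/\sqrt{Kd}$. Thus, on $\Omega_t$, the map $\omega\mapsto N_l^\perp(v(t))$ is $C\nu/\sqrt d$-Lipschitz in operator norm.

*Step 2: Symmetry and concentration.* A rotation of $u_l^\perp$ preserves the law of $\omega$ and the event $\Omega_t$, and it conjugates $N=N_l^\perp(v(t))$. For a fixed unit vector $z\perp u_l$, (4) and (7) therefore give
$$\mathbb E\big[|Nz|^2\mathbf 1_{\Omega_t}\big]=\frac{\mathbb E[\|N\|_F^2\mathbf 1_{\Omega_t}]}{d-1}\le C\nu^2 .$$
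If $\mathbb P(\Omega_t)\ge3/4$, the set $\Omega_t\cap\{|z^\top Nz|\le C\nu\}$ has measure at least $1/2$ for large $C$. By Gaussian isoperimetry [20], $\omega$ is within distance $4\sqrt d$ of this set, except with probability $e^{-8d}$. Step 1 and a $1/4$-net of at most $9^d$ vectors $z$ give
$$\mathbb P\Big(\Omega_t\cap\big\{\max_l\|N_l^\perp(v(t))\|_{\rm op}>C\nu\big\}\Big)\le Le^{-5d}. \tag{9}$$

*Step 3: Continuation in time.* Even without spreadness, (4) gives $|\dot v_{lk}|\le C\sqrt{Kd/n}$. It then gives $\|\frac d{dt}N_l^\perp\|_{\rm op}\le CKd/n\le C\nu^2d^L$. Over a time $t_*/d^L$, the matrix therefore changes by at most $C\nu/\lambda$. Starting from $\Omega_0=\Omega$, apply (9) inductively at $d^L$ grid points. We obtain $\mathbb P(\Omega_{t_*})=1-o(1)$.

*Step 4: The teacher direction.* Condition on $\omega\in\Omega_{t_*}$. The vector $N_l(v(t))u_l$ is linear in the part of $G$ that is independent of $G^\perp$. It is centered Gaussian, with variance at most $C\nu^2/d$ in every unit direction.

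Take a union bound over the coordinate directions, the directions $v_{lk}(t)$, and $d^{2L}$ grid times. All these projections are at most $\lambda\nu/(10\sqrt d)$ with probability $1-o(1)$. The derivative bounds of Step 3, with (4) applied to the full tensor, extend this to all times at the cost of a factor $2$. Finally, $\|N_l\|_{\rm op}\le\|N_l^\perp\|_{\rm op}+2|N_lu_l|\le\lambda\nu$. ∎

### A.4 Proof of Theorem 1

We check that the conditions of Lemma 2 hold with probability $1-o(1)$.

*Condition 1.* We have $\mathbb P(|a_{lk}(0)|>\lambda/\sqrt d)\le2e^{-\lambda^2/2}$ and $\mathbb P(|a_{lk}(0)|<1/(\lambda\sqrt d))\le C/\lambda$. Apply a union bound to the first event and Markov's inequality to the number of copies in the second.

*Condition 2.* By (1), $(1+\sigma^2)Rh^2\le\lambda^{-30L}d^{-2}$. Lemma 1 with $\Gamma\le d$ and Doob's inequality give
$$\mathbb E\sup_{t\le T}|\zeta_{lk}|^2\le C(1+\sigma^2)Rh^2d+C\big((1+\sigma^2)Rh^2d^{3/2}\big)^2\le C\lambda^{-30L}/d .$$
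Average over $k$ and apply Markov's inequality.

*Condition 3.* The sample condition gives $\nu d^{L-1}\le\lambda^{-15L}$, so Lemma 3 applies to the path (8). This path satisfies $|w_{lk}(0)-v_{lk}(0)|\le2|a_{lk}(0)|$ and $\dot v_{lk}\perp u_l$. With $r=\sqrt d\,\delta$, (3) and (4) give
$$\|N_l(w)-N_l(v)\|_{(K)}\le C\nu\sqrt{K/d}\;r^{2L-2}.$$
In particular, $\|N_l(w)\|_{\rm op}\le C\lambda\nu r^{2L-2}$. Suppressing the indices $l,k$, write
$$e-\dot v=\big[P_wN(w)w-P_vN(w)v\big]+P_v\big[N(w)-N(v)\big]v+u\,u^\top N(v)v .$$
The first term is at most $4\|N(w)\|_{\rm op}|w-v|$. Bound the second by (7) and the third by Lemma 3. We obtain
$$\|e_l-\dot v_l\|\le C\lambda\nu\,r^{2L-1}/\sqrt d=C\lambda\nu d^{L-1}\delta^{2L-1}\le\varepsilon\delta^{2L-1}.$$

*Condition 4.* Since $\|S_j\|_F\le1$, (4) gives $|e_{lk}|\le C\sqrt{Kd/n}\le C\lambda^{-15L}$. Here we used $K^L\le d^{2L-2}$.

*The deployed model.* Lemma 2 shows that $\theta=1-\|a_l(T)\|^2\to0$ in probability for each $l$. The function $f$ is even in each layer. Reversing the sign of one initial copy, and of all Gaussian noise applied to it, reverses that copy's trajectory and changes nothing else. The final population therefore has the same law as $(\chi_{lk}w_{lk}(T))$, with independent uniform signs $\chi_{lk}$.

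Condition on $w(T)$. Since $|w_{lk}-\operatorname{sign}(a_{lk})u_l|^2\le2(1-a_{lk}^2)$,
$$\sum_k\chi_{lk}w_{lk}=Yu_l+Y',\qquad\mathbb E|Y'|^2\le2K\theta,$$
where $Y$ is a sum of $K$ independent uniform signs. For odd $K$, $\mathbb P(|Y|\le z\sqrt K)\le Cz$ for all $z>0$. Hence $|Y'|/|Y|\to0$ in probability, which proves the theorem. ∎

### A.5 Proof of Theorem 3

Only conditions 3 and 4 need a new argument. Take the constant path $v=w(0)$, which is spread with probability $1-o(1)$.

Fix a population $w$, a layer $l$, and vectors $z_k\perp w_{lk}$ with $\|z\|\le1$. Let $Z$ have columns $z_k$, and put $\kappa=\|W_l\|_{\rm op}/\sqrt K$. The quantity $K^{-1}\sum_k\langle z_k,e_{lk}\rangle$ is the centered empirical mean of
$$Y=y\,\Psi(x^{(l)})\prod_{j\ne l}\bar\phi_j(x^{(j)}),$$
where
$$\bar\phi_j(x)=\frac1K\sum_k\phi(\langle w_{jk},x\rangle),\qquad\Psi(x)=\frac1K\sum_k\phi'(\langle w_{lk},x\rangle)\langle z_k,x\rangle .$$

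We have $|\bar\phi_j|\le1$ and
$$\mathbb E\bar\phi_j^2=K^{-2}\sum_{k,k'}\rho(\langle w_{jk},w_{jk'}\rangle)\le C\|S_j\|_F^2 .$$
Also, $\mathbb E\Psi=0$ because $z_k\perp w_{lk}$, and
$$K\nabla\Psi=W_l\operatorname{diag}\big(\phi''(W_l^\top x)\big)Z^\top x+Z\phi'(W_l^\top x).$$

For $p\ge2$, both terms have $L^p$ norm at most $C\sqrt p\,\|W_l\|_{\rm op}\|Z\|_F$. For the first term, this follows from the Gaussian moments of $Z^\top x$. Each coordinate of the second term is centered, since $\phi'$ is odd, and has Lipschitz constant at most $C\|W_l\|_{\rm op}$ times the norm of the corresponding row of $Z$. Gaussian concentration and Minkowski's inequality then give the bound.

The Gaussian Poincaré inequality $\|\Psi-\mathbb E\Psi\|_{L^p}\le C\sqrt p\,\|\nabla\Psi\|_{L^p}$ [21] yields $\|\Psi\|_{L^p}\le Cp\kappa$. By independence of the input blocks,
$$\mathbb E|Y|^p\le(Cp\kappa)^p\prod_{j\ne l}\|S_j\|_F^2 .$$

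Bernstein's inequality in its moment form [20] bounds the deviation of the empirical mean by the right side of (10) below, except with probability $2e^{-q}$. Apply it on a net of pairs $(w,z)$ with mesh $d^{-10L}$, taking $q=CKd\lambda$. The approximation error is negligible, since $n\le d^{3L}$ and all sample gradients are $Cd$-Lipschitz. With probability $1-o(1)$, simultaneously for all populations and layers,
$$\|e_l\|\le C\kappa\Big(\sqrt{q/n}\,\prod_{j\ne l}\|S_j\|_F+q/n\Big). \tag{10}$$

Insert (3) and the sample condition to get
$$\|e_l\|\le C\big(\sqrt\lambda\,\nu+\sqrt K\,d\lambda/n\big)r^{2L-1}\le\varepsilon d^{1/2-L}r^{2L-1}=\varepsilon\delta^{2L-1}.$$
This is condition 3. Using instead $\kappa\le1$ and $\|S_j\|_F\le1$ in (10) gives $|e_{lk}|\le\sqrt K\|e_l\|\le C\sqrt{Kq/n}\le\varepsilon$, which is condition 4. ∎

## Appendix B. Proof of the FedAvg Lower Bound

### B.1 Notations

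By rotational invariance, we may take the $u_l$ to be independent and uniform. Let $\mathbb P_0$ be the law obtained by replacing $U$ with $0$ in the data. Under $\mathbb P_0$, the whole run is independent of $u$. Put
$$D=d^{2L-1}/n,\qquad\Theta(w)=(1,w)^{\otimes2L},$$
where $w$ is viewed as a vector in $\mathbb R^{Ld}$.

Rescale time by $\sqrt{d/n}$, so that the horizon becomes $\tau=A\sqrt D$. The signal-free flow is $\dot X=\nabla H(X)$, where
$$H(w)=\frac{\langle G,\mathcal W(w)\rangle}{\sqrt d\,\prod_lw_l^\top w_l}.$$
We work on the data event of Lemma 1 and the event (4) with $K=1$. Then $H$ and its first three derivatives are bounded by $C$ on a complex neighborhood of the product of spheres, of constant radius.

Consequently, there is a constant $c_0$ such that every flow line extends holomorphically to a time disc of radius $2c_0$. On this disc it is bounded and depends on its starting point with Lipschitz constant $C$.

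We use Cauchy's estimate in the following form. Suppose a holomorphic vector function has norm at most $B$ on a disc. On the concentric disc of half the radius, it is within $2^{1-p}B$ of the span of its first $p$ Taylor coefficients.

### B.2 Key Lemmas

Each local step is a *query*: it evaluates $\nabla F_{\rm batch}(w)+\sigma\xi$ at an adaptively chosen point. The first lemma says that a run reveals little if its queries lie near a space of small dimension.

**Lemma 4 (Change of measure).** *Let $\sigma>0$, and let $w^{(j)}$ be the query points. Suppose that under $\mathbb P_0$ there is a random subspace $\mathcal S$, determined by the data and the run, such that*
$$d^{1-2L}\Big(n\dim\mathcal S+\sigma^{-2}\sum_j\operatorname{dist}(\Theta(w^{(j)}),\mathcal S)^2\Big)\to0\quad\text{in probability}. \tag{11}$$
*Then the joint laws of $u$ and the iterates under $\mathbb P$ and $\mathbb P_0$ are at total variation distance $o(1)$.*

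*Proof.* Condition on $u$, the starting point, the labels and all batch indices. These are independent of the $Z_i$. Let $J_j$ be the linear map $M\mapsto\nabla\langle M,\mathcal W(w^{(j)})\rangle$.

The answers determine the query points. Integrating out the $Z_i$ shows that the density of a sequence of answers is the Gaussian density that it would have if those points were fixed in advance. Let $\Sigma$ be the corresponding covariance matrix. The mean is $m=(J_jU)_j$ under $\mathbb P$ and zero under $\mathbb P_0$.

By block Cholesky factorization, the likelihood ratio is
$$\exp\Big(\sum_j\langle\theta_j,\iota_j\rangle-\frac q2\Big),\qquad q=\sum_j|\theta_j|^2=m^\top\Sigma^{-1}m .$$
Here the $\theta_j$ are predictable, and the innovations $\iota_j$ are independent standard Gaussian vectors under $\mathbb P_0$. If $q\to0$ in $\mathbb P_0$-probability, a stopping argument shows that the martingale tends to $0$ in probability. The likelihood ratio then tends to $1$, which proves the lemma.

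The number $q$ is the smallest squared norm of a shift of $((Z_i),(\xi_j))$ that changes the answers by $m$. Shifting every $Z_i$ by a tensor $U'$ therefore gives
$$q\le n\|U'\|_F^2+\sigma^{-2}\sum_j|J_j(U-U')|^2 . \tag{12}$$

To choose $U'$, write $u_lu_l^\top=I/d+T_l$ and expand $U=\sum_{I\subseteq[L]}U_I$. The term $U_I$ has the identity factor in the layers of $I$ and $T_l$ in the others. Flatten $U_I$ into a matrix whose rows use the first index of each layer in $I$ and whose columns use all other indices. Since $\mathbb E\langle T_l,M\rangle^2\le2\|M\|_F^2/d^2$,
$$\big\|\mathbb E_u\,U_I^\top U_I\big\|_{\rm op}\le2^Ld^{-2L}. \tag{13}$$

In this flattening, $\mathcal W(w)=\mathsf r(w)\mathsf c(w)^\top$ has rank one. The vector $\mathsf c(w)$ and its $Ld$ partial derivatives are images of $\Theta(w)$ under linear maps of norm at most $C$. Let $\Pi_I$ project onto the sum of the images of $\mathcal S$ under these maps. Its rank is at most $(Ld+1)\dim\mathcal S$.

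Put $U'=\sum_IU_I\Pi_I$. Under $\mathbb P_0$, the projections are independent of $u$, so (13) gives
$$\mathbb E_u\|U'\|_F^2\le Cd^{1-2L}\dim\mathcal S .$$
Each partial derivative of $\mathcal W$ has the form $(\partial\mathsf r)\mathsf c^\top+\mathsf r(\partial\mathsf c)^\top$, with $|\mathsf r|,|\partial\mathsf r|\le1$. Apply (13) to the components of $\mathsf c$ and $\partial\mathsf c$ orthogonal to the range of $\Pi_I$, and sum over the $Ld$ derivatives. This gives
$$\mathbb E_u|J_j(U-U')|^2\le Cd^{1-2L}\operatorname{dist}(\Theta(w^{(j)}),\mathcal S)^2 .$$
By (11) and (12), $q\to0$ in probability. ∎

The second lemma says that a slow gradient flow is analytic on a large disc.

**Lemma 5 (Analyticity of slow flows).** *There is a constant $c_1>0$ with the following property. If $\ell\ge1$ and a signal-free flow line satisfies $|\dot X|\le c_1\ell^{-2}$ on $[t_0-2\ell,t_0+2\ell]$, then it extends holomorphically to $|t-t_0|<2\ell$, with norm at most $C$.*

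*Proof.* Put $\vartheta=c_1\ell^{-2}$ and fix a real $t$ in the interval. Solve $z'=i\nabla H(z)$ with $z(0)=X(t)$, and denote the new time variable by $y$. The vector $V=\nabla H(z)$ satisfies $V'=i\nabla^2H(z)V$.

The matrix $i\nabla^2H(X(t))$ is skew-Hermitian, so it does not contribute to the derivative of $|V|$. Hence
$$\big||V|'\big|\le C|z-X(t)|\,|V| .$$
While $|V|\le2\vartheta$, we have $|z-X(t)|\le2\vartheta|y|$ and therefore $|V|\le\vartheta e^{C\vartheta y^2}$. For small $c_1$, this stays below $2\vartheta$ for $|y|\le2\ell$, and $z$ stays in the neighborhood where $H$ is controlled.

Set $X(t+iy)=z(y)$. The fields $\nabla H$ and $i\nabla H$ commute, so this extension satisfies the Cauchy–Riemann equations. ∎

### B.3 Proof of Theorem 2(a)

Work under $\mathbb P_0$. Divide the run into at most $Q$ blocks of at most $\lceil R/Q\rceil$ consecutive rounds, where $\tau/Q\le c_0$. For a block $B$, let $X_B$ be the flow restarted from the global model at the start of $B$.

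Put $\chi=(1+\sigma^2)T^2d/R$. By Lemma 1 and the inequalities of Doob and Gronwall, at the start of every round in $B$,
$$\mathbb E|w-X_B|^2\le C\Big(\frac\chi{KQ}+\frac{\chi^2}{Q^2}\Big)\le\frac{C\chi}{KQ}. \tag{14}$$
The last step uses $\chi\le1/K$. Each local iterate is at mean squared distance at most $C\chi/R$ from the global model of its round.

Take $Q=\lfloor D/\lambda^3\rfloor$. Since $D\ge\lambda^7A^2$, we have $\tau/Q\to0$. Let $\mathcal S$ be spanned by the first $\lceil\lambda^2\rceil$ Taylor coefficients of each $\Theta(X_B)$. Then $n\dim\mathcal S\le Cd^{2L-1}/\lambda$.

There are $KER$ queries, and the Taylor errors are smaller than every inverse power of $d$. Hence
$$\sigma^{-2}\,\mathbb E\sum_j\operatorname{dist}(\Theta(w^{(j)}),\mathcal S)^2\le\frac{CE(1+\sigma^{-2})A^2d^{2L-1}}Q+\frac{CE}{\sigma^2}+o(1)=o(d^{2L-1}).$$
So Lemma 4 applies.

Under $\mathbb P_0$, the polynomially many global models are independent of $u$. All their overlaps are at most $\lambda/\sqrt d$ with probability $1-o(1)$. By Lemma 4, the same holds under $\mathbb P$. ∎

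### B.4 Proof of Theorem 2(b)

We introduce an auxiliary run whose accumulated noise is so small that it tracks the flow, and then apply Lemma 4 to it. The hypothesis gives $D\ge\lambda^{4L}A^{22}$ and $\tau\ge\lambda^{2L}$.

*The auxiliary run.* Let $\zeta=e^{-C_1\tau}$, with $C_1$ a large constant. Use one client holding all the data, full batches, $K=E=\sigma=1$ and $R=\lceil T^2d/\zeta^2\rceil$. Start from the same point as the flow.

By Lemma 1, under either law, the accumulated deviation from the integrated drift is at most $\lambda\zeta$ with probability $1-o(1)$. Under $\mathbb P_0$, Gronwall's inequality then gives the following: a flow restarted from any iterate is within
$$C\lambda\zeta e^{Cs} \tag{15}$$
of the run after rescaled time $s$. For large $C_1$, the run is thus within $e^{-\tau}$ of the signal-free flow $X$ with the same starting point.

*Slow and fast intervals.* Use $Q=\lceil\tau/c_0\rceil$ blocks as in part (a). Group consecutive blocks into $O(\tau/\ell)$ intervals of length at most $\ell=\tau^{1/6}$, all but the last of length at least $\ell/2$. Call an interval *slow* if $|\dot X|\le c_1\ell^{-2}/2$ within distance $2\ell$ of its left endpoint, and *fast* otherwise.

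The flow is defined for all real times and satisfies $\int_{\mathbb R}|\dot X|^2\le2\sup|H|\le C$. Also $|\ddot X|\le C|\dot X|$. Each fast interval therefore has a nearby unit segment that contributes at least $c\ell^{-4}$ to the integral, and these segments have bounded overlap. So there are at most $C\ell^4$ fast intervals, containing at most $C\ell^5$ blocks.

*The subspace.* Let $\mathcal S$ be spanned by three families of vectors.

1. For each block $B$ in a fast interval, take the first $C\tau$ Taylor coefficients of $\Theta(X_B)$. The error on $B$ is at most $\zeta^2$.
2. For each slow interval $I$, let $X_I$ be the flow restarted from the run at the left endpoint of $I$. Within time $2\ell$ of that endpoint, it differs from $X$ by at most $e^{C\ell-\tau}$, so Lemma 5 applies to it. Take the first $C\tau$ Taylor coefficients of $\Theta(X_I)$. The error on all of $I$ is at most $\zeta^2$.
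3. For each block $B$ in a slow interval $I$, take the first $C\ell$ Taylor coefficients of $\Theta(X_B)-\Theta(X_I)$ at the start of $B$. By (15), this function has norm at most $C\lambda\zeta e^{C\ell}$ on a disc of radius $2c_0$. The error on $B$ is therefore at most $\zeta e^{-\ell}$.

It follows that
$$\dim\mathcal S\le C(\ell^5\tau+\tau^2/\ell+\tau\ell)\le C\tau^{11/6}=CD\,(A^{22}/D)^{1/12}=o(D).$$

By (14), each query is at mean squared distance at most $C\zeta^2/\tau$ from its block flow. The squared Taylor errors are smaller than this. Thus the sum of squared distances in (11) is, in probability, of order at most
$$R\zeta^2/\tau\le CT^2d/\tau=Cd^{2L-1}A/\sqrt D=o(d^{2L-1}).$$
So Lemma 4 applies to the auxiliary run.

*Return to the noise-free flow.* Under $\mathbb P_0$, the path $X$ is independent of $u$ and has length at most $C\tau\le d^{O(1)}$. A union bound over a net of this path shows that all overlaps of the auxiliary run stay below $2\lambda/\sqrt d$ with probability $1-o(1)$. By Lemma 4, the same holds under $\mathbb P$.

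In the region where all overlaps are at most $3\lambda/\sqrt d$, the signal part of the gradient has Lipschitz constant at most
$$C(\lambda^2/d)^{L-1}\le C\sqrt{d/n}.$$
In rescaled time, the full gradient field is therefore $C$-Lipschitz in this region. By Gronwall's inequality, the noise-free flow stays within $C\lambda\zeta e^{C\tau}\le e^{-\tau}$ of the auxiliary run until it leaves the region. Since $e^{-\tau}<\lambda/\sqrt d$, it cannot leave before the end of training. ∎
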